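\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}
\def\u{{\mathbf{u}}}\def\v{{\mathbf{v}}}\def\w{{\mathbf{w}}}
\def\c{{\mathbf{c}}}\def\b{{\mathbf{b}}}\def\e{{\mathbf{e}}}
\def\q{{\mathbf{q}}}\def\A{{\mathbf{A}}}\def\G{{\mathbf{G}}}
\newcommand{\mX}{\mathcal{X}}\newcommand{\mI}{\mathcal{I}}
\newcommand{\mV}{\mathcal{V}}\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Decomposition-Invariant Conditional Gradient Methods with Rates Governed by a Local Diameter}
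\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing a convex $\beta$-smooth function with $\alpha$-quadratic growth over a polytope in $\reals^n$ defined by equalities and nonnegativity constraints. Garber (2026) showed that $O((d^*+1)(\beta/\alpha)D^2\log(1/\epsilon))$ linear optimization calls suffice, where $d^*$ is the dimension of the optimal face and $D$ is the normalized diameter of the polytope. On many standard polytopes $D^2$ is of order $n$, so this rate still deteriorates with the ambient dimension.

We replace $D$ by a local diameter $\Lambda\leq D$. We give a decomposition-invariant method with linear memory that certifies an $\epsilon$-approximate solution after
\[
O\left(\frac{(d^*+1)\beta\Lambda^2}{\alpha}\left[1+\log\max\left\{1,\frac{\beta D^2}{\epsilon}\right\}\right]\right)
\]
calls. A parameter-free version only adds a polylogarithmic term, independent of $\epsilon$, inside the brackets. For polytopes with $0/1$ vertices one can take $\Lambda=O(1+D_*)$, where $D_*$ is the diameter of the optimal face. Linear rates free of both $n$ and $D$ were previously known in this generality only under strict complementarity. Finally, we prove that the bound is optimal up to the logarithm, and that for general polytopes $\Lambda$ cannot be replaced by $1+D_*$.
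\end{abstract}

\section{Introduction}
We study conditional gradient (Frank-Wolfe) methods for the problem
\begin{align}\label{eq:prob}
\min_{\x\in\mP}f(\x),\qquad \mP:=\{\x\in\reals^n~|~\A\x=\b,~\x(i)\geq0~\forall i\in\mI\},
\end{align}
where $\mI\subseteq[n]$, $\mP$ is a polytope with at least two vertices, and $f$ is convex and continuously differentiable. The setting is that of Garber \cite{garber26}. In particular, the scale is fixed so that every $\v$ in the vertex set $\mV$ has $\v(i)\in\{0\}\cup[1,\infty)$ for all $i\in\mI$.

Norms are Euclidean, and $D$ is the diameter of $\mP$. We write $\mX^*$ for the optimal set, $f^*$ for the optimal value, and $h(\x):=f(\x)-f^*$. We assume that $\nabla f$ is $\beta$-Lipschitz on $\mP$ and that quadratic growth holds:
\begin{align}\label{eq:qg}
\forall\x\in\mP:\qquad \dist(\x,\mX^*)^2\leq\frac{2}{\alpha}h(\x).
\end{align}
Decreasing $\alpha$ if necessary, we take $\kappa:=\beta/\alpha\geq1$.

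For $\x\in\mP$, let $\mI(\x):=\{i\in\mI~|~\x(i)>0\}$ and let $\mF(\x)$ be the smallest face containing $\x$. The smallest face containing $\mX^*$ is $\mF^*$. It has dimension $d^*$ and diameter $D_*$. The polytope is accessed through the \textit{face-constrained linear optimization oracle} of \cite{garber26}. Given $\c\in\reals^n$ and a possibly empty set $J\subseteq\mI$, this oracle returns a minimizer of $\ip{\c,\v}$ among the vertices that vanish on $J$. One call evaluates the Frank-Wolfe gap $g(\x):=\max_{\v\in\mV}\ip{\nabla f(\x),\x-\v}$, which certifies accuracy because $h(\x)\leq g(\x)$.

The global linear rates of Garber and Hazan \cite{gh16} and of Lacoste-Julien and Jaggi \cite{lj15} need $O(n\kappa D^2\log(1/\epsilon))$ calls. One line of work removes the explicit factor $n$. Garber and Meshi \cite{gm16} introduced decomposition-invariant methods, which take the away vertex from $\mF(\x)$ and therefore store no convex decomposition. Together with Bashiri and Zhang \cite{bz17}, their analysis replaces $n$ by $d^*+1$ on 2-level polytopes; see also \cite{wpp26}. Garber \cite[Theorem 2]{garber26} extended this to all polytopes of the form \eqref{eq:prob}, with a parameter-free method whose complexity is
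\begin{align}\label{eq:old}
O\left((d^*+1)\kappa D^2\left[1+\log\max\{1,\beta D^2/\epsilon\}\right]\right).
\end{align}
The dimension is nevertheless still present through $D$. For the cube and the fractional capped simplex, the two polytopes in the experiments of \cite{garber26}, we have $D^2=\Theta(n)$.

A second line of work removes $D$. Garber and Wolf \cite{gw21} use a \textit{nearest extreme point} (NEP) oracle, which reduces to linear optimization when the vertices are $0/1$ vectors. Their fully corrective method has a rate governed by $nD_*^2$. Under strict complementarity this improves to $d^*D_*^2$, after an initial phase that depends on the complementarity margin. Related bounds under complementarity conditions appear in \cite{garber20,garber25}. More recently, Li, Condat and Richt\'arik \cite{lcr26} obtained diameter-free bounds by scanning an explicit list of vertices. Their linear rates depend on the position of the minimizer relative to the listed points. The cutting-plane methods of Halbey, Welzel and Pokutta \cite{hwp26} depend on $D$ only logarithmically, but their bounds on the number of oracle calls are at least quadratic in $n$.

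To our knowledge, this leaves two gaps.
\begin{enumerate}
\item Under quadratic growth alone, the known linear rates depend polynomially on $n$ or on $D$. This is so even for $0/1$ polytopes whose optimal face is a short edge.
\item Beyond the cases in which a NEP oracle is available, no method is known to exploit a small optimal face in order to avoid $D$ in a global linear rate.
\end{enumerate}

We address both through the following quantity. Put $\mu^*:=\max\{1,D_*^2\}$ and define the \textit{local diameter} $\Lambda$ by
\begin{align}\label{eq:Lambda}
\Lambda^2:=\max_{\u\in\mV\cap\mF^*,~\v\in\mV}~\frac{\nm{\v-\u}^2}{\max\left\{1,\,|\mI(\v)\setminus\mI(\u)|/\mu^*\right\}}.
\end{align}
Thus a distant vertex is discounted by the number of new coordinates it uses. We always have $D_*\leq\Lambda\leq D$. Our contributions are as follows.
\begin{enumerate}
\item For every polytope of the form \eqref{eq:prob}, we replace the leading $D^2$ in \eqref{eq:old} by $\Lambda^2$ (Theorem \ref{thm:main}). The method stores $O(1)$ vectors and uses the same oracle as \cite{garber26} together with exact line-searches. It needs neither complementarity nor a unique minimizer. For $0/1$ polytopes the leading factor becomes $(d^*+1)\kappa(1+D_*^2)$. For the fractional capped simplex it drops from $(d^*+1)\kappa n$ to $(d^*+1)^2\kappa$.
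\item That method takes $\alpha$ and an estimate of $\mu^*$ as input. We give a parameter-free version with the same linear rate (Theorem \ref{thm:free}).
\item We prove that deterministic methods need $\Omega((d^*+1)\kappa\Lambda^2)$ calls in the worst case, even when $D_*\leq\sqrt2$ (Theorem \ref{thm:lower}).
\end{enumerate}
Table \ref{table:res} compares the upper bounds.

\begin{table}[t]
\centering\footnotesize\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|c|}\hline
reference & extra requirement & \shortstack{decomp.-\\invariant} & \shortstack{param.-\\free} & factor of $\log\frac1\epsilon$\\ \hline
\cite{lj15} & none & no & yes & $n\kappa D^2$\\ \hline
\cite[Theorem 3]{gw21} & NEP oracle & no & no & $\kappa(1+nD_*^2)$\\ \hline
\cite[Theorem 4]{gw21} & NEP, strict compl. & no & no & $\kappa(1+d^*D_*^2)$\\ \hline
\cite[Theorem 2]{garber26} & none & yes & yes & $(d^*+1)\kappa D^2$\\ \hline
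Theorem \ref{thm:free} & none & yes & yes & $(d^*+1)\kappa\Lambda^2$\\ \hline
Corollary \ref{cor:01} & $0/1$ vertices & yes & yes & $(d^*+1)\kappa(1+D_*^2)$\\ \hline
\end{tabular}
\caption{Oracle complexities for Problem \eqref{eq:prob}, in simplified form. Universal constants and additive terms independent of $\epsilon$ are suppressed.}\label{table:res}
\end{table}

Our method combines several earlier ideas. The weighted mass transfer lemma is due to Garber \cite{garber26}, and so is the use of a penalized forward step to pay for later bad away steps. Penalizing the distance to a reference point with a coefficient that is repeatedly halved is the principle of geometric scaling \cite{sw02,lppp18}. It is also related to the NEP step of \cite{gw21} and to the gap thresholds of \cite{bpz17}. A decreasing $\ell_1$ penalty is used to keep iterates sparse in homotopy methods \cite{xz13}. The new ingredient is an affine function, obtained by rounding an approximate solution, that bounds the squared length of every forward \emph{and} away direction. Adding it to the objective makes long away steps as productive as short ones.

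Section \ref{sec:prelim} develops the geometric tools. Section \ref{sec:main} presents the main algorithm, Section \ref{sec:free} makes it parameter-free, and Section \ref{sec:lower} proves the lower bound. We have not optimized constants, and we report no experiments.

\section{Technical Preliminaries}\label{sec:prelim}
We abbreviate
\[
s:=d^*+1,\qquad \theta^2:=\Lambda^2/\mu^*,\qquad N:=s\kappa\Lambda^2 .
\]
Following \cite{garber26}, the \textit{opening mass} at $\x$ is the linear function $L_\x(\v):=\sum_{i\in\mI\setminus\mI(\x)}\v(i)$. For $\v\in\mV$ and $\x,\y\in\mP$,
\begin{align}
&|\mI(\v)\setminus\mI(\x)|\leq L_\x(\v)\leq\nm{\v-\x}^2,\label{eq:open}\\
&\dim\mF(\y)\leq\dim\mF(\x)+|\mI(\y)\setminus\mI(\x)|.\label{eq:dim}
\end{align}
The first line follows from the normalization. The second holds because deleting one equation raises the dimension of an affine space by at most one.

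By smoothness, a step of size $\eta\in[0,1]$ from $\x$ toward the Frank-Wolfe vertex lowers $f$ by at least $\eta g(\x)-\beta D^2\eta^2/2$. This gives the standard implication
\begin{align}\label{eq:gap}
h(\x)\leq\beta D^2/2\quad\Longrightarrow\quad g(\x)^2\leq2\beta D^2h(\x).
\end{align}
Our algorithms start at $\x_1\in\argmin_{\v\in\mV}\ip{\nabla f(\x_0),\v}$ for an arbitrary $\x_0\in\mP$. Smoothness and convexity give $h(\x_1)\leq\beta D^2/2$, and so $g(\x_1)\leq\beta D^2$.

The first lemma is a form of \cite[Lemma 1]{garber26}, which builds on \cite{gh16,gm16}. We include the short argument.

\begin{lemma}[mass transfer]\label{lem:mass}
Let $\x\in\mP$ and $\x^*\in\mX^*$. There are $\z\in\mF(\x)$, vertices $\u_i$ of $\mF^*$, and $\Delta_i\geq0$ with $\sum_i\Delta_i\leq1$, such that
\[
\x-\x^*=\sum_i\Delta_i(\z-\u_i),\qquad \sum_i\Delta_i\sqrt{\max\{1,L_\x(\u_i)\}}\leq\sqrt s\,\nm{\x-\x^*}.
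\]
\end{lemma}
\begin{proof}
Write $\x^*=\sum_i\gamma_i\u_i$ as a convex combination of at most $s$ vertices of $\mF^*$. Choose $\Delta_i\in[0,\gamma_i]$ with the smallest sum $\Delta$ such that $\w:=\x-\sum_i(\gamma_i-\Delta_i)\u_i$ is nonnegative on $\mI$. Then $\A\w=\Delta\b$. If $\Delta=0$, boundedness of $\mP$ gives $\w=\mathbf 0$, and the claim is trivial. Otherwise $\z:=\w/\Delta$ lies in $\mF(\x)$ and the identity holds.

Let $Z:=\mI\setminus\mI(\z)\supseteq\mI\setminus\mI(\x)$. By minimality, each $\u_i$ with $\Delta_i>0$ is positive somewhere on $Z$, so $\max\{1,L_\x(\u_i)\}\leq\nm{(\u_i)_Z}^2$. Also, $(\x^*-\x)_Z=\sum_i\Delta_i(\u_i)_Z$ is a sum of nonnegative vectors. Hence $\sum_i\Delta_i^2\nm{(\u_i)_Z}^2\leq\nm{\x-\x^*}^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma bounds $\Lambda$ for three classes of polytopes.

\begin{lemma}[size of the local diameter]\label{lem:size}
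It always holds that $1\leq\mu^*\leq\Lambda^2\leq D^2$. Moreover:
\begin{enumerate}
\item[(a)] If $\mI=[n]$ and all vertices are $0/1$ vectors with the same number of ones, then $\Lambda^2\leq2\mu^*$.
\item[(b)] If $\mP=\{(\x,\y)\geq0~|~\A'\x=\b',~\x+\y=M\mathbf 1\}$ and $\A'$ has $q\geq1$ rows, then $\Lambda^2=O(M^4(d^*+q))$.
\item[(c)] If the coordinates in $\mI$ are at most $M$ on $\mP$, and all edges meeting $\mF^*$ have length at most $E$, then $\Lambda^2\leq\mu^*MED$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\u\in\mV\cap\mF^*$, $\v\in\mV\setminus\{\u\}$ and $k:=|\mI(\v)\setminus\mI(\u)|$. Since $\mF(\u)=\{\u\}$, we have $1\leq k\leq\nm{\v-\u}^2$ by \eqref{eq:open}. So the ratio in \eqref{eq:Lambda} lies between $\min\{\nm{\v-\u}^2,\mu^*\}$ and $D^2$. To get $\Lambda^2\geq\mu^*$, take a diametral pair of $\mF^*$, or any $\v$ if $\mF^*$ is a vertex.

(a) Here $\nm{\v-\u}^2=2k$.

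(b) At most $q$ of the $\x$-coordinates of $\u$ lie strictly between $0$ and $M$. Any other $\x$-coordinate in which $\v$ differs from $\u$ contributes to $k$. Thus $\nm{\v-\u}^2\leq2M^2(k+q)$, and $\Lambda^2\leq2M^2(\mu^*+q)$. At most $d^*+q$ of the $\x$-coordinates vary on $\mF^*$, and $M\geq1$. Hence $\mu^*\leq2M^2(d^*+q)$.

(c) Write $\v-\u=\sum_e\lambda_e(\w_e-\u)$, where $\lambda_e\geq0$ and the $\w_e$ are the neighbors of $\u$. Since $L_\u(\w_e)\geq1$, we get $\sum_e\lambda_e\leq L_\u(\v)\leq Mk$. Therefore $\nm{\v-\u}^2\leq D\cdot MEk$.
\end{proof}

Every polytope \eqref{eq:prob} with $0/1$ vertices falls under (a) once we append the coordinates $\y=\mathbf 1-\x$ and declare all coordinates nonnegative. With the objective $f((\x-\y+\mathbf 1)/2)$, this lifting multiplies distances by $\sqrt2$ and preserves $\kappa$ and $d^*$. It needs no new oracle, because our algorithms only optimize over $\mP$ and over faces $\mF(\x)$. The fractional capped simplex of \cite{garber26} is case (b) with $M=2$ and $q=1$. There $\Lambda^2=O(d^*+1)$, whereas $D^2=\Theta(n)$.

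We now define the affine function mentioned in the introduction. Given a center $\c\in\mP$ and a scale $\nu\geq120$, the associated \textit{weight} is
\[
a_{\c,\nu}(\y):=1+\frac1\nu\sum_{i\in\mI:\ \c(i)\leq1/2}\y(i).
\]
We call it \textit{valid} if $\nu\geq120\mu^*$ and $h(\c)\leq\alpha\nu/12$.

\begin{lemma}[weights control distances]\label{lem:weight}
Every weight $a=a_{\c,\nu}$ is $\sqrt n$-Lipschitz and satisfies $1\leq a\leq2D^2$ on $\mP$. If $a$ is valid, then for all $\u\in\mV\cap\mF^*$, $\v\in\mV$, $\y\in\mP$ and $\x^*\in\mX^*$:
\begin{enumerate}
\item[(a)] if $h(\y)\leq\alpha\nu/12$, then $\nm{\y-\u}^2\leq\nu/4$;
\item[(b)] $a\leq2$ on $\mF^*$;
\item[(c)] $|\mI(\v)\setminus\mI(\u)|\leq\nu a(\v)$ and $\nm{\y-\u}^2\leq\theta^2\nu a(\y)$;
\item[(d)] $a(\x^*)-a(\y)\leq\sqrt s\,\nm{\y-\x^*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lipschitz bound is immediate. If $i\in\mI$ and $\c(i)\leq1/2$, then $\v(i)\leq4(\v(i)-\c(i))^2$. So
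\begin{align}\label{eq:aupper}
a(\v)\leq1+4\nm{\v-\c}^2/\nu,
\end{align}
which gives $a\leq2D^2$ on $\mP$.

(a) By \eqref{eq:qg}, $\nm{\y-\u}\leq\dist(\y,\mX^*)+D_*\leq\sqrt{\nu/6}+\sqrt{\nu/120}\leq\sqrt\nu/2$.

(b) Apply (a) with $\y=\c$, and use \eqref{eq:aupper} at the vertices of $\mF^*$.

(c) At most $\nu(a(\v)-1)$ indices in $\mI(\v)$ have $\c(i)\leq1/2$. At most $4\nm{\c-\u}^2\leq\nu$ indices have $\c(i)>1/2$ and $\u(i)=0$. This proves the first bound. Then \eqref{eq:Lambda} gives $\nm{\v-\u}^2\leq\theta^2\max\{\mu^*,\nu a(\v)\}=\theta^2\nu a(\v)$. The left side is convex in $\v$ and the right side is affine, so the inequality extends to $\mP$.

(d) Lemma \ref{lem:mass} applied to $\y$, together with (b), gives
\[
a(\x^*)-a(\y)=\sum_i\Delta_i(a(\u_i)-a(\z))\leq\sum_i\Delta_i\leq\sqrt s\nm{\y-\x^*}.\qedhere
\]
\end{proof}

\subsection{An obstacle for diameter-free rates with away steps}\label{sec:obstacle}
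Choosing forward vertices close to the iterate does not keep the away directions short. Consider $f(\x)=\frac12\nm{\x-\x^*}^2$ on $[0,1]^{m+1}$, with $\x^*=(\frac12,0,\dots,0)$, so that $d^*=D_*=1$. Let $\x=(\frac12+r,\frac rm,\dots,\frac rm)$ with $0<r<\frac14$.

The Frank-Wolfe gap at $\x$ is below $r$. The away vertex is $\mathbf 1$, and its gap lies between $r$ and $3r/2$. The usual rule therefore takes the away step. Since $\nm{\mathbf 1-\x}^2\geq m/2$, this step lowers $f$ by at most $5h(\x)/m$.

However, a step of size about $r/m$ in the same direction reduces the sum of the last $m$ coordinates from $r$ to zero. If that sum is added to the objective with a coefficient of order $r$, the gain is of order $h(\x)$. The example only concerns a single step and is not a lower bound. It explains why we measure progress by $f+2\omega a$, for a decreasing parameter $\omega$.

\section{Algorithm for General Polytopes}\label{sec:main}
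The method has two parts. The first uses only forward steps. It finds a valid weight of scale $O(\mu^*)$ and a good point on a face of dimension $O(\kappa\Lambda^2)$. The second keeps this weight fixed and uses forward and away steps, halving $\omega$ whenever no step is accepted. Its objective also contains a small proximal term. Without that term, the penalty could drive the iterates a long way along $\mX^*$ when the minimizer is not unique.

\subsection{The algorithm and its guarantee}
We use one stopping rule throughout. The gap $g$ is evaluated at $\x_1$ and at the output of every call to \textsc{Forward} or \textsc{Refine}, and the whole run halts once $g\leq\epsilon$. In the proofs we may therefore assume $\epsilon<\beta D^2$. By \eqref{eq:gap}, the run halts at the latest when such an output satisfies
\begin{align}\label{eq:halt}
h(\x)\leq\epsilon^2/(2\beta D^2).
\end{align}
Since $a$ and $L_\x$ are affine, each optimization over vertices below is one oracle call.

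\begin{algorithm}[H]
\caption{\textsc{Forward}$(\x,a,\omega)$}
\begin{algorithmic}
\LOOP
\STATE $\v\gets\argmin_{\v\in\mV}\ \ip{\nabla f(\x),\v}+3\omega a(\v)$
\STATE \textbf{if} $\ip{\nabla f(\x),\x-\v}+\omega a(\x)<3\omega a(\v)$ \textbf{then return} $\x$
\STATE $\x\gets$ a minimizer of $f+2\omega a$ on the segment $[\x,\v]$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Localize}$(\alpha,\mu)$}
\begin{algorithmic}
\STATE $\x\gets\x_1$, \ $k\gets$ the least integer $k\geq0$ with $2^k\alpha\mu\geq g(\x_1)$
\FOR{$\omega=2^k\alpha\mu,\ 2^{k-1}\alpha\mu,\ \dots,\ \alpha\mu$}
\STATE $a\gets a_{\x,\,120\omega/\alpha}$, \ $\x\gets\textsc{Forward}(\x,a,\omega)$
\ENDFOR
\STATE $\w\gets\argmin_{\v\in\mV}\ \ip{\nabla f(\x),\v}+4\alpha\mu\,a(\v)$
\STATE $k'\gets$ the least integer $k'\geq0$ with $2^{k'}\alpha\mu\geq f(\w)-f(\x)$
\STATE $\x\gets\w$ \COMMENT{restart from a vertex and keep the last weight}
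\FOR{$\omega=2^{k'}\alpha\mu,\ 2^{k'-1}\alpha\mu,\ \dots,\ \alpha\mu$}
\STATE $\x\gets\textsc{Forward}(\x,a,\omega)$
\ENDFOR
\RETURN $(\x,a,\w)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Refine}$(\y,a,\omega,\alpha)$, for a weight $a$ of scale $\nu$}
\begin{algorithmic}
\STATE $\Phi(\cdot):=f(\cdot)+2\omega a(\cdot)+\frac{\alpha}{16}\nm{\cdot-\y}^2$, \ $\x\gets\y$
\LOOP
\STATE $\G\gets\nabla\Phi(\x)$, \ $\z\gets\argmax_{\v\in\mV\cap\mF(\x)}\ \ip{\G,\v}-\omega a(\v)$
\IF{$\ip{\G,\z-\x}\geq\omega a(\z)$}
\STATE $\gamma\gets\min\{\x(i)/(\z(i)-\x(i))~|~i\in\mI,~\z(i)>\x(i)\}$
\STATE $\eta\gets\argmin_{\eta\in[0,\gamma]}\Phi(\x+\eta(\x-\z))$, \ $\x\gets\x+\eta(\x-\z)$ \COMMENT{away step}
\ELSE
\FOR{$j=0,\dots,\lfloor\log_4\nu\rfloor$}
\STATE $\pi_j(\cdot):=\omega\left(2^ja(\cdot)+2^{-j}L_\x(\cdot)\right)$, \ $\v\gets\argmin_{\v\in\mV}\ \ip{\G,\v}+\pi_j(\v)$
\STATE \textbf{if} $\ip{\G,\x-\v}\geq\pi_j(\v)$ \textbf{then} accept $\v$ and leave the for loop
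\ENDFOR
\STATE \textbf{if} no vertex was accepted \textbf{then return} $\x$
\STATE $\x\gets$ a minimizer of $\Phi$ on the segment $[\x,\v]$ \COMMENT{forward step}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Localized Decomposition-Invariant Conditional Gradient}\label{alg:main}
\begin{algorithmic}
\STATE input: $\alpha$, $\mu$
\STATE $(\x,a,\w)\gets\textsc{Localize}(\alpha,\mu)$
\FOR{$t=0,1,2,\dots$}
\STATE $\x\gets\textsc{Refine}(\x,a,2^{-t}\alpha\sqrt\mu,\alpha)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $f$ is convex and $\beta$-smooth on $\mP$, that \eqref{eq:qg} holds with $\alpha\leq\beta$, and that $\mu\in[\mu^*,2\mu^*]$. For every $\epsilon>0$, Algorithm \ref{alg:main} halts at a point $\x\in\mP$ with $h(\x)\leq g(\x)\leq\epsilon$ after
\[
O\left(\frac{(d^*+1)\beta\Lambda^2}{\alpha}\left[1+\log\max\left\{1,\frac{\beta D^2}{\epsilon}\right\}\right]\right)
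\]
oracle calls, gradient evaluations and line-searches. It stores $O(1)$ vectors in $\reals^n$.
\end{theorem}

\begin{remark}
The factor $d^*+1$ enters only through Lemma \ref{lem:mass}. The sharper mass transfer constants of \cite[Remark 1 and Lemma 2]{garber26}, for solutions with few vertices and for product polytopes, can therefore be substituted for it.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
Lemmas \ref{lem:forward} and \ref{lem:localize} analyze the first part of the method. We then state a condition on the input of \textsc{Refine}. Lemma \ref{lem:work} bounds the cost of a call under this condition, and Lemma \ref{lem:regular} shows that the condition passes to the next call. All iterates are feasible by construction.

\begin{lemma}[guarantees for \textsc{Forward}]\label{lem:forward}
For any weight $a$, the output $\x$ of \textsc{Forward} satisfies
\begin{align}\label{eq:exit}
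\forall\y\in\mP:\qquad\ip{\nabla f(\x),\x-\y}+\omega a(\x)\leq3\omega a(\y).
\end{align}
Suppose that $a$ is valid with scale $\nu$, and that $h+2\omega a\leq35\omega$ at the input point. Then $h(\x)+\omega a(\x)\leq6\omega$, and the vertices $\v_1,\v_2,\dots$ used in the steps satisfy
\begin{align}\label{eq:sumweights}
\sum_ta(\v_t)\leq70\max\{1,\,2\beta\theta^2\nu/\omega\}.
\end{align}
Since $a\geq1$, this also bounds the number of steps.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:exit} follows from the exit test and the choice of $\v$. Taking $\y\in\mX^*$ and using convexity and Lemma \ref{lem:weight}(b) gives $h(\x)+\omega a(\x)\leq6\omega$.

Consider a step from $\x$ toward $\v$, and put $\sigma:=a(\x)+a(\v)$. Since the call did not exit, the slope of $f+2\omega a$ along $\v-\x$ is at most $-\omega\sigma$. By Lemma \ref{lem:weight}(c), $\nm{\v-\x}^2\leq2\theta^2\nu\sigma$. Hence the step size $\eta:=\min\{1,\omega/(2\beta\theta^2\nu)\}$ lowers $f+2\omega a$ by at least
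\[
\eta\omega\sigma-\beta\theta^2\nu\sigma\eta^2\geq\eta\omega a(\v)/2 .
\]
The line-search does at least as well. The total decrease is at most $35\omega$, which proves \eqref{eq:sumweights}.
\end{proof}

\begin{lemma}[guarantees for \textsc{Localize}]\label{lem:localize}
Let $\mu\in[\mu^*,2\mu^*]$. Then \textsc{Localize}$(\alpha,\mu)$ makes
\[
O\left(\kappa\theta^2\left[1+\log\min\{\kappa D^2,\beta D^2/\epsilon\}\right]\right)
\]
oracle calls. Unless the run halts, it returns a valid weight $a$ of scale $120\mu$, a vertex $\w$, and a point $\x$ with
\[
h(\x)+\alpha\mu\,a(\x)\leq6\alpha\mu,\qquad\dim\mF(\x)\leq|\mI(\x)\setminus\mI(\w)|=O(\kappa\Lambda^2).
\]
\end{lemma}
\begin{proof}
Fix a vertex $\u$ of $\mF^*$.

\emph{The first loop.} We show by induction that Lemma \ref{lem:forward} applies to each call. The scale is $\nu=120\omega/\alpha\geq120\mu^*$, so validity means that the center has $h\leq10\omega$. In the first call, $h(\x_1)\leq\omega$ and $a(\x_1)=1$.

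In a later call, the input $\c$ is the output of a call with parameter $2\omega$ and a valid weight $a'=a_{\c',2\nu}$. So $h(\c)+2\omega a'(\c)\leq12\omega$, which gives $h(\c)\leq10\omega$ and $a'(\c)\leq6$. In particular $a=a_{\c,\nu}$ is valid. To bound $a(\c)$, note that the entries $\c(i)$ with $\c'(i)\leq1/2$ sum to at most $10\nu$. If $\c(i)\leq1/2<\c'(i)$, then $\u(i)$ differs by at least $1/2$ from $\c(i)$ or from $\c'(i)$. By Lemma \ref{lem:weight}(a) there are at most $\nu+2\nu$ such indices. Thus $a(\c)\leq1+10+3/2$, and $h(\c)+2\omega a(\c)\leq35\omega$ as required.

By \eqref{eq:sumweights}, each call costs $O(\kappa\theta^2)$. The first value of $\omega$ is at most $2\beta D^2$, the last is at least $\alpha$, and each output has $h\leq5\omega$. In view of \eqref{eq:halt}, the loop makes $O(1+\log\min\{\kappa D^2,\beta D^2/\epsilon\})$ calls to \textsc{Forward}.

\emph{The restart.} From now on $\nu=120\mu$. Let $\bar\omega:=\alpha\mu$, and let $\bar\x$ be the output of the first loop, so that $h(\bar\x)\leq5\bar\omega$ and $a(\bar\x)\leq6$. Comparing $\w$ with an optimal solution gives
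\[
\ip{\nabla f(\bar\x),\w-\bar\x}+4\bar\omega a(\w)\leq8\bar\omega .
\]
By \eqref{eq:exit} the inner product is at least $-3\bar\omega a(\w)$, so $a(\w)\leq8$. Smoothness and Lemma \ref{lem:weight}(c) then give $f(\w)-f(\bar\x)\leq8\bar\omega+14\beta\theta^2\nu$. Hence $k'=O(\log(2\kappa\theta^2))$.

\emph{The second loop.} Its first input has $h(\w)\leq\omega+h(\bar\x)\leq6\omega$, so $h(\w)+2\omega a(\w)\leq22\omega$. Each later input has $h+2\omega a\leq12\omega$. Lemma \ref{lem:forward} therefore applies to all calls and gives the first claimed inequality. Summing \eqref{eq:sumweights} over the geometric sequence of values of $\omega$, the vertices used in this loop satisfy
\[
\sum_ta(\v_t)=O(k'+\kappa\theta^2)=O(\kappa\theta^2).
\]
So the loop costs $O(\kappa\theta^2)$ oracle calls. The output $\x$ is a convex combination of $\w$ and these vertices. By \eqref{eq:open} and Lemma \ref{lem:weight}(c),
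\begin{align*}
|\mI(\x)\setminus\mI(\w)|&\leq|\mI(\u)\setminus\mI(\w)|+\sum_t|\mI(\v_t)\setminus\mI(\u)|\\
&\leq8\theta^2\nu+\nu\sum_ta(\v_t)=O(\kappa\Lambda^2).
\end{align*}
The bound on the dimension is \eqref{eq:dim}, since $\w$ is a vertex.
\end{proof}

We turn to \textsc{Refine}. An away step is \textit{bad} if $\eta=\gamma$. A bad step uses one oracle call and lowers $\dim\mF(\x)$ by at least one. Other away steps do not raise this dimension, and by \eqref{eq:open} and \eqref{eq:dim} a forward step raises it by at most $L_\x(\v)$. The \textit{work} of a call is the number of oracle calls in iterations other than bad steps, plus the sum of $L_\x(\v)$ over the forward steps. Thus, over any sequence of consecutive calls,
\begin{align}\label{eq:bad}
\#\text{bad steps}\ \leq\ \text{initial face dimension}+\text{total work}.
\end{align}

For an input $(\y,a,\omega)$, let $\y^*$ be the optimal solution nearest to $\y$, and put $\delta:=\sqrt s\,\omega/\alpha$. We call the input \textit{regular} if $a$ is valid with scale $\nu=120\mu$, where $\mu\in[\mu^*,2\mu^*]$, if $0<\omega\leq\alpha\sqrt\mu$, and if
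\begin{align}
h(\y)+2\omega(a(\y)-1)&\leq10\alpha\mu,\label{eq:R1}\\
\nm{\y-\y^*}&\leq64\delta,\label{eq:R2}\\
h(\y)+2\omega(a(\y)-a(\y^*))&\leq1664\alpha\delta^2.\label{eq:R3}
\end{align}

\begin{lemma}[work of one call]\label{lem:work}
On a regular input, \textsc{Refine} terminates with work $O(N)$. Each of its iterates $\x$ satisfies $\nm{\x-\y}\leq187\delta$ and
\begin{align}\label{eq:stay}
h(\x)+2\omega(a(\x)-1)\leq10\alpha\mu,\qquad\nm{\x-\u}^2\leq\nu/4\quad\forall\u\in\mV\cap\mF^*.
\end{align}
\end{lemma}
\begin{proof}
The line-searches ensure $\Phi(\x)\leq\Phi(\y)$. So \eqref{eq:R1} gives the first part of \eqref{eq:stay}. The second follows from Lemma \ref{lem:weight}(a), because $10\alpha\mu=\alpha\nu/12$.

\emph{The available decrease.} Put $\tau:=\nm{\x-\y}$. By Lemma \ref{lem:weight}(d) and \eqref{eq:R2},
\[
\Phi(\x)-f^*-2\omega a(\y^*)\geq-2\alpha\delta(\tau+64\delta)+\frac{\alpha\tau^2}{16}=\frac{\alpha}{16}(\tau-16\delta)^2-144\alpha\delta^2 .
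\]
At $\x=\y$ the left side is at most $1664\alpha\delta^2$, by \eqref{eq:R3}. Therefore $(\tau-16\delta)^2\leq16\cdot1808\,\delta^2$, which gives $\tau\leq187\delta$. It also follows that
\begin{align}\label{eq:total}
\Phi(\y)-\Phi(\x)\leq1808\,\alpha\delta^2=1808\,s\omega^2/\alpha .
\end{align}

\emph{The decrease per step.} By \eqref{eq:stay} and Lemma \ref{lem:weight}(c), every vertex $\v$ has $\nm{\v-\x}\leq\frac32\theta\sqrt{\nu a(\v)}$. The function $\Phi$ is $\frac98\beta$-smooth. So along $\pm(\v-\x)$ its derivative with respect to the step size is $Ca(\v)$-Lipschitz, where
\[
C:=3\beta\theta^2\nu=360\beta\theta^2\mu .
\]

In an away step that is not bad, the derivative starts at or below $-\omega a(\z)$ and vanishes at the chosen step size. That step size is thus at least $\omega/C$. Comparing with the feasible step $\omega/C$ shows that $\Phi$ decreases by at least $\omega^2a(\z)/(2C)\geq\omega^2/(2C)$. The work of the iteration is $1$.

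For a forward step accepted at index $j$, compare with the step size $\eta:=2^j\omega/C$. It is feasible because $2^j\omega\leq\sqrt{120}\,\alpha\mu\leq C$. The decrease is at least
\[
\eta\,\pi_j(\v)-\frac{Ca(\v)\eta^2}{2}=\frac{\omega^2}{C}\left(\frac{4^ja(\v)}{2}+L_\x(\v)\right).
\]
The work of the iteration is $j+2+L_\x(\v)\leq2\cdot4^j+L_\x(\v)$.

Hence each unit of work lowers $\Phi$ by at least $\omega^2/(4C)$, except in the last iteration, which makes at most $2+\log_4\nu$ calls. By \eqref{eq:total} the work is $O(Cs/\alpha+\log\nu)=O(N)$. Termination follows from \eqref{eq:bad}.
\end{proof}

In the next proof the away point $\z$ may have a large weight. Its contribution is absorbed by the term $2\omega a$ in $\Phi$, and this is what removes $D$ from the rate.

\begin{lemma}[regularity is preserved]\label{lem:regular}
If \textsc{Refine} returns $\x$ on a regular input $(\y,a,\omega)$, then $(\x,a,\omega/2)$ is regular, and $h(\x)\leq h(\y)/8+29\omega\sqrt\mu$.
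\end{lemma}
\begin{proof}
Let $\x^*$ be the optimal solution nearest to $\x$. Put $r:=\nm{\x-\x^*}$, $r_0:=\nm{\y-\y^*}$ and $\G:=\nabla\Phi(\x)$. Take $\z,\u_i,\Delta_i$ from Lemma \ref{lem:mass}, and let $\ell_i:=\sqrt{\max\{1,L_\x(\u_i)\}}$. By \eqref{eq:open} and \eqref{eq:stay}, $\ell_i\leq\sqrt\nu/2$. Consequently
\[
S:=\sum_i\Delta_i\ell_i\leq\min\{\sqrt s\,r,\ \sqrt\nu/2\}.
\]

All tests failed at $\x$. Failure of the away test gives $\ip{\G,\z-\x}\leq\omega a(\z)$, since this inequality is affine in $\z$ and holds at all vertices of $\mF(\x)$. For each $i$, the index $j$ with $\ell_i/2<2^j\leq\ell_i$ was tested, so
\[
\ip{\G,\x-\u_i}\leq\pi_j(\u_i)\leq\omega\left(2\cdot2^j+2^{-j}\ell_i^2\right)\leq3\omega\ell_i .
\]
The last step uses $2t+1/t\leq3$ for $t\in[1/2,1]$. Moreover,
\[
\sum_i\Delta_ia(\z)=a(\x)-a(\x^*)+\sum_i\Delta_ia(\u_i)\leq a(\x)-a(\x^*)+2S .
\]
Combining these bounds,
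\[
\ip{\G,\x-\x^*}=\sum_i\Delta_i\ip{\G,\z-\u_i}\leq\omega(a(\x)-a(\x^*))+5\omega S .
\]
On the other hand, convexity of $f$ gives
\[
\ip{\G,\x-\x^*}\geq h(\x)+2\omega(a(\x)-a(\x^*))+\frac\alpha8\ip{\x-\y,\x-\x^*}.
\]
The convex function $\frac12\dist(\cdot,\mX^*)^2$ has gradient $\x-\x^*$ at $\x$, so the last inner product is at least $(r^2-r_0^2)/2$. We conclude that
\begin{align}\label{eq:cert}
h(\x)+\omega(a(\x)-a(\x^*))+\frac{\alpha}{16}(r^2-r_0^2)\leq5\omega S .
\end{align}

Now use $h(\x)\geq\alpha r^2/2$, Lemma \ref{lem:weight}(d), and $\omega S\leq\alpha\delta r$. Then \eqref{eq:cert} gives
\[
9r^2\leq r_0^2+96\delta r\leq4096\delta^2+96\delta r,
\]
so $r\leq32\delta=64(\delta/2)$. Substituting back into \eqref{eq:cert},
\[
h(\x)+\omega(a(\x)-a(\x^*))\leq(256+160)\alpha\delta^2=1664\alpha(\delta/2)^2 .
\]
These are \eqref{eq:R2} and \eqref{eq:R3} for $(\x,a,\omega/2)$, and \eqref{eq:R1} follows from \eqref{eq:stay}.

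Finally, use $a(\x^*)-a(\x)\leq1$, $S\leq\sqrt{30\mu}$ and $\alpha r_0^2\leq2h(\y)$ in \eqref{eq:cert}. This gives $h(\x)\leq h(\y)/8+\omega+5\omega\sqrt{30\mu}$, which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:localize}, the cost of \textsc{Localize} is within the claimed bound, and its output satisfies $h(\x)+\alpha\mu(a(\x)-1)\leq5\alpha\mu$. For $\omega=\alpha\sqrt\mu\leq\alpha\mu$ this implies \eqref{eq:R1}. Here $\delta^2=s\mu$, so \eqref{eq:R2} follows from \eqref{eq:qg}, and \eqref{eq:R3} follows from \eqref{eq:R1} and $a\geq1$. The first input to \textsc{Refine} is thus regular. By Lemma \ref{lem:regular}, so are all later inputs.

Let $h_t$ be the error at the input of call $t$. Then $h_0\leq5\alpha\mu$ and $h_{t+1}\leq h_t/8+29\cdot2^{-t}\alpha\mu$. By induction,
\[
h_t\leq80\cdot2^{-t}\alpha\mu\leq160\cdot2^{-t}\beta D^2 .
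\]
So \eqref{eq:halt} holds after $O(1+\log(\beta D^2/\epsilon))$ calls, each of work $O(N)$ by Lemma \ref{lem:work}. The initial face dimension is $O(\kappa\Lambda^2)$, so \eqref{eq:bad} bounds the number of bad steps by the same order as the total work. Each gradient evaluation and each line-search accompanies an oracle call.
\end{proof}

\section{A Parameter-Free Algorithm}\label{sec:free}
As in restart schemes \cite{rd20}, we search for $(\alpha,\mu)$ on a logarithmic grid. Running each candidate from scratch would multiply the complexity by the size of the grid. We instead keep a candidate for as long as its calls to \textsc{Refine} fit in a budget $B$, and pass its last iterate on to the next candidate.

\subsection{The algorithm and its guarantee}
Let $\v$ be the Frank-Wolfe vertex at $\x_1$. The grid is centered at
\[
\hat\beta:=g(\x_1)^2\Big/\Big(f(\x_1)-\min_{\y\in[\x_1,\v]}f(\y)\Big).
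\]
Within Algorithm \ref{alg:free}, a call \textsc{Refine}$(\y,a,\omega,\hat\alpha)$ is interrupted if its work exceeds $B$. It then returns the point at which its current iteration began. The call \textit{succeeds} if it is not interrupted and its output satisfies $\hat\alpha\nm{\x-\y}\leq B\omega$.

\begin{algorithm}[H]
\caption{Parameter-Free Localized Conditional Gradient}\label{alg:free}
\begin{algorithmic}
\FOR{$B=2,4,8,\dots$}
\STATE $p\gets nB$, \ $\omega\gets\infty$
\FORALL{$(\hat\alpha,\hat\mu)=(2^i\hat\beta,2^l)$ with $i,l\in\mathbb Z$, $1/p\leq2^i\leq p$, $1\leq2^l\leq B$}
\IF{$p^2\omega\leq\hat\alpha$}
\STATE $\omega\gets p^2\omega$, \ $a\gets a_{\x,120\hat\mu}$ \COMMENT{warm start}
\ELSE
\STATE run \textsc{Localize}$(\hat\alpha,\hat\mu)$ for at most $B\log_2p$ oracle calls
\IF{it returns $(\x',a',\w)$ with $|\mI(\x')\setminus\mI(\w)|\leq B$}
\STATE $(\x,a,\omega)\gets(\x',a',\hat\alpha\sqrt{\hat\mu})$ \COMMENT{cold start}
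\ELSE
\STATE skip to the next pair, leaving $\x$ and $\omega$ unchanged
\ENDIF
\ENDIF
\REPEAT
\STATE $\x\gets\textsc{Refine}(\x,a,\omega,\hat\alpha)$; \ \textbf{if} the call succeeded \textbf{then} $\omega\gets\omega/2$
\UNTIL{a call does not succeed}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Suppose that $f$ is convex and $\beta$-smooth on $\mP$ and that \eqref{eq:qg} holds with $\alpha\leq\beta$. Let $N=(d^*+1)\beta\Lambda^2/\alpha$. For every $\epsilon>0$, Algorithm \ref{alg:free} halts at a point $\x\in\mP$ with $h(\x)\leq g(\x)\leq\epsilon$ after
\[
O\left(N\left[\log\max\left\{1,\frac{\beta D^2}{\epsilon}\right\}+\log^3(2nN)\right]\right)
\]
oracle calls, gradient evaluations and line-searches. It stores $O(1)$ vectors in $\reals^n$.
\end{theorem}

Lemma \ref{lem:size}(a) and the lifting described after it give the following consequence.

\begin{corollary}\label{cor:01}
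If the vertices of $\mP$ are $0/1$ vectors, then Theorems \ref{thm:main} and \ref{thm:free}, applied to the lifted polytope, hold with $1+D_*^2$ in place of $\Lambda^2$.
\end{corollary}

\begin{remark}
Alternating the oracle calls of Algorithm \ref{alg:free} with those of Garber's method gives a parameter-free algorithm that attains the smaller of the two bounds, up to a factor of two. So the additive term in Theorem \ref{thm:free} need never cause a loss relative to \eqref{eq:old}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:free}}
We call an iteration of the outer loop a \textit{round}. Let $C_0\geq200$ be a sufficiently large universal constant, let $B_*$ be the least power of two with $B_*\geq C_0N$, and put $p_*:=nB_*$. Definition \eqref{eq:Lambda} gives $D^2\leq4n\Lambda^2$, and hence
\begin{align}\label{eq:pstar}
s\kappa D^2\leq p_*/25,\qquad ns\leq p_*/100 .
\end{align}
We also have
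\begin{align}\label{eq:betahat}
\alpha/(2s)\leq\hat\beta\leq2\beta D^2 .
\end{align}
Indeed, the denominator of $\hat\beta$ lies between $g(\x_1)^2/(2\beta D^2)$ and $h(\x_1)$. Lemma \ref{lem:mass} at the vertex $\x_1$ gives $h(\x_1)\leq g(\x_1)\sqrt s\,\dist(\x_1,\mX^*)$, so $h(\x_1)\leq2s\,g(\x_1)^2/\alpha$ by \eqref{eq:qg}.

The next lemma limits the harm done by a wrong pair $(\hat\alpha,\hat\mu)$.

\begin{lemma}[arbitrary parameters]\label{lem:any}
In any round with $B\leq B_*$, and for any pair $(\hat\alpha,\hat\mu)$:
\begin{enumerate}
\item[(a)] after a cold start, $h(\x)\leq6D^2\omega^2/\hat\alpha$;
\item[(b)] each iterate $\x$ of \textsc{Refine}$(\y,a,\omega,\hat\alpha)$ has $h(\x)\leq h(\y)+16n\omega^2/\hat\alpha$;
\item[(c)] if this call succeeds, its output has $h(\x)\leq p_*^2\omega^2/(4\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use only the first sentence of Lemma \ref{lem:weight}, which does not require validity.

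(a) Inequality \eqref{eq:exit} with parameter $\hat\alpha\hat\mu=\omega^2/\hat\alpha$ gives $h(\x)\leq3\hat\alpha\hat\mu\cdot2D^2$.

(b) Put $\tau:=\nm{\x-\y}$. From $\Phi(\x)\leq\Phi(\y)$ we get $h(\x)-h(\y)\leq2\omega\sqrt n\,\tau-\hat\alpha\tau^2/16\leq16n\omega^2/\hat\alpha$.

(c) Let $\x^*$ be the nearest optimal solution and $r:=\nm{\x-\x^*}$. The away test and the forward test with $j=0$ both failed. In the notation of Lemma \ref{lem:mass}, this gives
\[
\ip{\G,\z-\u_i}\leq\omega\left(a(\z)+a(\u_i)+L_\x(\u_i)\right)\leq5D^2\omega,
\]
and so $\ip{\G,\x-\x^*}\leq5D^2\omega\sqrt s\,r$. Since the call succeeded, $\nm{\G-\nabla f(\x)}\leq2\omega\sqrt n+B\omega/8$. By convexity and \eqref{eq:pstar},
\[
h(\x)\leq\left(5D^2\sqrt s+2\sqrt n+B/8\right)\omega r\leq0.35\,p_*\omega r .
\]
The claim follows from $r^2\leq2h(\x)/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
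\emph{The cost of a round with $B\leq B_*$.} The round has $O(\log^2p_*)$ pairs. The first finite value of $\omega$ is at most $p\hat\beta\sqrt B\leq2\beta D^2p_*^2$. Each later start, warm or cold, multiplies $\omega$ by at most $p^2\sqrt B\leq p_*^3$, and each successful call halves it. By Lemma \ref{lem:any}(c), \eqref{eq:pstar} and \eqref{eq:halt}, a successful call with $\omega\leq\epsilon/p_*^2$ halts the run. Each pair has at most one unsuccessful call. So the number of calls to \textsc{Refine} in the round is
\[
K=O\left(\log(\beta D^2/\epsilon)+\log^3p_*\right).
\]

Apart from bad steps, each of these calls uses $O(B)$ oracle calls. The face dimension of the current point rises by at most $B$ in total during a call, and it is at most $B$ after a cold start. Hence there are $O(BK)$ bad steps. The runs of \textsc{Localize} cost $O(B\log^3p_*)$. Summing over the powers of two $B\leq B_*$ gives the claimed bound. It remains to show that round $B_*$ is never completed.

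\emph{An invariant in round $B_*$.} Here $p=p_*$, and \eqref{eq:betahat} gives $\hat\alpha\geq\alpha/(2sp)$ for all pairs. By \eqref{eq:pstar}, both $6D^2/\hat\alpha$ and $16n/\hat\alpha$ are at most $p^2/\alpha$. We claim that every call to \textsc{Refine} starts with $h\leq p^2\omega^2/\alpha$. This holds after a cold start by Lemma \ref{lem:any}(a), and after a successful call by Lemma \ref{lem:any}(c). An unsuccessful call ends with $h\leq2p^2\omega^2/\alpha$, by induction and Lemma \ref{lem:any}(b). A subsequent warm start multiplies $\omega$ by $p^2$, after which
\begin{align}\label{eq:warm}
h(\x)\leq\frac{2\omega^2}{p^2\alpha}\leq\frac{\omega^2}{n\alpha}.
\end{align}
This proves the claim.

\emph{The correct pair.} By \eqref{eq:pstar} and \eqref{eq:betahat}, the grid contains a pair with $\hat\alpha\in(\alpha/2,\alpha]$ and $\hat\mu\in[\mu^*,2\mu^*]$. Quadratic growth holds with $\hat\alpha$, so Section \ref{sec:main} applies with $(\hat\alpha,\hat\mu)$ in place of $(\alpha,\mu)$. Suppose the run reaches this pair. We check that its first input to \textsc{Refine} is regular.

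If \textsc{Localize} is run, then for large $C_0$ it passes both checks, by Lemma \ref{lem:localize}. Its output is regular as in the proof of Theorem \ref{thm:main}.

After a warm start we have $\omega\leq\hat\alpha$. Then \eqref{eq:warm} gives $h(\x)\leq\hat\alpha$, so the new weight is valid. It also gives $\nm{\x-\x^*}\leq\sqrt{2/n}\,\omega/\hat\alpha$ for the nearest optimal solution $\x^*$, which implies \eqref{eq:R2}. Since $a$ is $\sqrt n$-Lipschitz,
\[
h(\x)+2\omega(a(\x)-a(\x^*))\leq4\omega^2/\hat\alpha .
\]
This implies \eqref{eq:R3}. It also implies \eqref{eq:R1}, because $a(\x^*)\leq2$ and $4\omega^2/\hat\alpha+2\omega\leq6\hat\alpha$.

By Lemmas \ref{lem:work} and \ref{lem:regular}, every call with this pair has work $O(N)$ and satisfies $\hat\alpha\nm{\x-\y}\leq187\sqrt s\,\omega$. For large $C_0$ all these calls succeed, so the run halts before it leaves this pair.
\end{proof}

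\section{A Lower Bound}\label{sec:lower}
In view of Corollary \ref{cor:01}, one may ask whether $1+D_*$ can replace $\Lambda$ for all polytopes. The answer is no. We consider deterministic algorithms that know $f$ completely and learn about $\mP$ only through the face-constrained oracle. This includes our algorithms and those of \cite{garber26}, with $\x_0$ obtained from one oracle call. The proof combines a resisting oracle \cite{ny83} with the sparsity argument on the simplex \cite{jaggi13,lan13}.

\begin{theorem}\label{thm:lower}
Let $s\geq1$ be an integer, $\beta\geq\alpha>0$ and $\rho\geq4$. There is an $\alpha$-strongly convex and $\beta$-smooth quadratic $f$ with the following property. For every deterministic algorithm that makes at most $s\kappa\rho^2/32$ oracle calls, there are a polytope of the form \eqref{eq:prob} with
\[
d^*=s-1,\qquad D_*\leq\sqrt2,\qquad\rho/2\leq\Lambda\leq D\leq2\rho,
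\]
and an oracle for it, on which the output is infeasible or has error at least $\alpha/(8s)$.
\end{theorem}

At accuracy $\epsilon=\alpha/(16s)$, Theorem \ref{thm:main} solves these instances with $O(s\kappa\rho^2\log(s\kappa\rho^2))$ calls. It is therefore optimal up to the logarithm.

\begin{proof}
Let $T:=\lfloor s\kappa\rho^2/8\rfloor\geq2s$ and $\tau:=\rho/(2T)$. Since $T-s\geq s\kappa\rho^2/32$, we may assume that the algorithm makes exactly $T-s$ calls. The variables are $(\y,\w)\in\reals^{T+s}\times\reals^{2T}$, the set $\mI$ indexes $\y$, and
\[
f(\y,\w):=\frac\alpha2\nm{\y}^2+\frac\beta2\nm{\w}^2 .
\]
The polytope is $\{(\y,\w)~|~\y\geq0,\ \sum_j\y(j)=1,\ \w=\sum_j\y(j)\w_j\}$. It is a simplex with vertices $(\e_j,\w_j)$, and we assign the vectors $\w_j$ during the run.

\emph{Answering the calls.} Let call $t$ have cost $(\c_t,\q_t)$ and zero set $J_t$. We may assume $J_t\neq\mI$, as otherwise the face is empty. Choose a unit vector $\z_t\in\reals^{2T}$ orthogonal to $\q_1,\dots,\q_t$ and to $\z_1,\dots,\z_{t-1}$. Let $j_t$ minimize $\c_t(j)$ among the unassigned indices outside $J_t$. If there are none, let $j_t$ be any unassigned index. Assign
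\begin{align}\label{eq:assign}
\w_{j_t}:=\rho\z_t+\tau\sum_{k<t}\z_k .
\end{align}
Answer with the cheapest assigned vertex whose index is outside $J_t$, breaking ties by order of assignment.

Let $(\hat\y,\hat\w)$ be the output. Among the $2s$ unassigned indices, let $U$ consist of the $s$ with the smallest values $\hat\y(j)$. Assign the other $s$ by \eqref{eq:assign} for $t=T-s+1,\dots,T$, with each $\z_t$ orthogonal to all queries and to all earlier $\z_k$. For $j\in U$, set $\w_j:=\w^*:=\tau\sum_{k\leq T}\z_k$.

All answers are correct for the resulting polytope. Indeed, every index $j$ that was unassigned before call $t$ has the same value $\ip{\q_t,\w_j}=\tau\sum_{k<t}\ip{\q_t,\z_k}$. So none of them that lies outside $J_t$ is cheaper than $j_t$.

\emph{The optimal face.} Let $\x^*:=(\frac1s\sum_{j\in U}\e_j,\ \w^*)$. The inner product $\ip{\nabla f(\x^*),(\e_j,\w_j)-\x^*}$ is zero for $j\in U$. For $j=j_t$ it equals
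\[
-\frac\alpha s+\beta\left(\tau\rho-\tau^2(T-t+1)\right)\geq-\frac\alpha s+\frac{\beta\rho^2}{4T}>0 .
\]
Thus $\x^*$ is the unique minimizer, and $\mF^*$ is spanned by the vertices indexed by $U$. So $d^*=s-1$ and $D_*\leq\sqrt2$.

The vectors $\w_j$ have nonnegative pairwise inner products and squared norms at most $9\rho^2/8$. Hence $D^2\leq2+9\rho^2/4\leq4\rho^2$. Each vertex has one positive coordinate in $\mI$, so all denominators in \eqref{eq:Lambda} equal one. Thus $\Lambda\geq\nm{\w_{j_1}-\w^*}\geq\rho-\tau\geq\rho/2$.

\emph{The error.} If the output is feasible, the choice of $U$ gives $\sum_{j\in U}\hat\y(j)\leq1/2$. By the Cauchy--Schwarz inequality, its squared distance from $\x^*$ is at least $1/(4s)$. Strong convexity then gives an error of at least $\alpha/(8s)$.
\end{proof}

\end{document}
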